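# PLAYING NONLINEAR GAMES WITH APPROXIMATION ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kakade, Kalai, and Ligett showed that, for linear costs, any offline $\alpha$-approximation algorithm yields an efficient online algorithm with the same ratio. They left nonlinear costs open. We determine what a black-box approximation algorithm is worth for arbitrary bounded costs. There are $N$ decisions, and the sequence of instances is fixed in advance. The online algorithm may evaluate decisions on past instances and run the approximation algorithm on mixtures of them.

For each $\alpha>1$ we give explicit thresholds $\infty=\beta_1>\beta_2>\cdots$, decreasing to $\alpha$, with $\beta_2=\alpha+\sqrt{\alpha^2-\alpha}$. Suppose that $\beta_{k+1}\le\beta<\beta_k$, and that the average cost over $T$ periods must be at most $\beta$ times that of the best decision, plus a small constant. The total time required is then $N/T^{1/(2^k-1)}$, up to logarithmic factors, for all $T$ from order $\log N$ to $N^{1/3}$.

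If the algorithm may choose $T$, a constant ratio is attainable in time $N^{e+o(1)}$ exactly when $e>1/2$. We find the optimal ratio on infinitely many intervals of $e$; for example, it is $\alpha+\sqrt{\alpha^2-\alpha}$ for $2/3\le e<3/4$. For maximization problems, no approximation ratio below 1 yields a constant online ratio with any $e<1$.

**Key words.** online optimization, regret minimization, approximation algorithms, oracle complexity

## 1. Introduction

Hannan [9] showed that a player in a repeated game can do almost as well as her best fixed action, whatever her opponent does. When the game is large, the question is how much computation this takes, and in particular how much it helps to have an algorithm for the offline problem.

For linear costs the answer is well understood. Kalai and Vempala [14] turned any exact offline algorithm into an efficient online one. Kakade, Kalai, and Ligett [13] did the same for any approximation algorithm, preserving its ratio, and later work reduced the number of oracle calls [8, 10]. The concluding question of [13] concerns nonlinear problems, such as the following.

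*Example 1 (online scheduling).* Each morning a workshop assigns the same jobs to its machines. It then learns the processing times and pays the makespan. The offline problem is to find one assignment with a small average makespan over a given list of days.

*Example 2 (a large repeated game).* A player has $N$ actions and a program that computes the cost of an action against a move of her opponent. A second program returns an approximate best response to any mixture of moves that she has seen. She knows nothing else about the game.

Hazan and Koren [11] settled the case of arbitrary costs with an *exact* oracle. Reaching small regret takes time $\tilde\Theta(\sqrt N)$, against $\tilde\Theta(N)$ with no optimization oracle. Exact oracles also give bounds in terms of combinatorial dimensions [2, 3], and efficient algorithms when suitable perturbations are available [6].

Earlier conversions of *approximation* algorithms for nonlinear costs rely on special structure in the problem or the algorithm, such as a greedy analysis or a linear surrogate [15, 17, 18]. We treat the remaining case, in which the costs and the approximation algorithm are both arbitrary. We know of no earlier sublinear-time algorithm for it, and of no lower bound beyond that of [11].

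### 1.1. The approach of Hazan and Koren

The algorithm of [11] follows two kinds of decisions: a random sample, and the leaders recently reported by the oracle. If few decisions take turns as leader, it is enough to follow them. If many do, the sample contains a good one. The idea goes back to Aldous's work on local search [1].

An approximate oracle breaks this argument. Its answer for the whole history may be poor on all recent periods, and its answer for recent periods may be poor on everything older. The appendix of [13] gives an example of this for greedy set cover.

We instead ask the oracle about several time scales at once. Its answer can rarely beat our own play on two scales. To beat us on the shorter scale, it must be new, since otherwise we would already have followed it. To beat us on the longer scale, it must be one of a few such decisions, since otherwise sampling would have found one as good. A few decisions cannot be new very often. The approximation guarantee turns this observation into a recursion for the ratio, and the same recursion governs our lower bound.

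Several ingredients are borrowed. Combining samples with oracle answers, and hiding a chain of improving decisions, come from [1, 11]. Nested time scales appear in work on adaptive regret [12] and swap regret [5, 16]. Estimating a stretch of time from randomly chosen periods is a device of [4]. Our use of record times is a discrete form of Riesz's rising sun lemma.

### 1.2. Informal statement of results

Costs lie in $[0,1]$, the adversary is nonadaptive, and oracles are called on past instances only. The *$\beta$-regret* is the algorithm's average cost minus $\beta$ times the average cost of the best decision. All running times are measured against $N$, which is usually exponential in the length of a decision. By [11], a power of $N$ is unavoidable in this generality.

Section 2 defines, for each $\alpha>1$, thresholds
$$\beta_1=\infty,\qquad \beta_2=\alpha+\sqrt{\alpha^2-\alpha},\qquad \beta_k=\alpha+(1+o(1))\frac{\alpha-1}{k}.$$

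#### 1.2.1. A prescribed horizon

**Result 1.1.** *Fix $\alpha>1$, $k\ge1$, $\beta\in[\beta_{k+1},\beta_k)$, and a sufficiently small $\epsilon>0$. There is a constant $C$ such that, for $C\ln N\le T\le N^{1/3}$, the optimal total time for expected $\beta$-regret $\epsilon$ over $T$ periods is*
$$\tilde\Theta\big(N/T^{1/(2^k-1)}\big).$$

This covers every ratio above $\alpha$. For a 2-approximation algorithm, the first three ranges are as follows, with thresholds rounded.

| Online ratio | Total time |
|---|---|
| 3.414 and above | $N/T$ |
| 2.663 to 3.414 | $N/T^{1/3}$ |
| 2.424 to 2.663 | $N/T^{1/7}$ |

#### 1.2.2. A free horizon

In [11] the algorithm may choose how many periods to play. Call $\beta$ *attainable with exponent $e$* if, for every fixed $\epsilon>0$, some horizon and some algorithm give expected $\beta$-regret at most $\epsilon$ in total time $N^{e+o(1)}$. Let $R_\alpha(e)$ be the infimum of the attainable ratios.

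**Result 1.2.** *Fix $\alpha>1$.*

1. *$R_\alpha(e)=\infty$ for $e\le1/2$, and $R_\alpha(1/2+\eta)=\Theta(\log(1/\eta))$ as $\eta\downarrow0$.*
2. *For every $k\ge2$, we have $R_\alpha(e)=\beta_k$ whenever $1-\frac1{2^k-1}\le e<1-\frac1{2^k}$.*
3. *As $e\uparrow1$, we have $R_\alpha(e)-\alpha\sim(\alpha-1)/\log_2\frac1{1-e}$.*

Thus every fixed ratio above $\alpha$ allows a polynomial saving over time $N$, while the ratio $\alpha$ itself allows none. At the running time of [11], any fixed amount of approximation destroys all constant ratios.

Maximization behaves differently.

**Result 1.3.** *Fix $\rho<1$ and $e<1$. For every algorithm with total time at most $N^e$, there is a problem with rewards in $[0,1]$ and a $\rho$-approximation oracle on which its expected average reward is $o(1)$, while the best decision earns at least a positive constant depending only on $\rho$ and $e$.*

## 2. Formal definitions

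**Definition 2.1.** A *problem* consists of decisions $\mathcal S=\{1,\dots,N\}$, a set $\mathcal W$ of instances, and a cost function $c:\mathcal S\times\mathcal W\to[0,1]$. For a finitely supported distribution $\mu$ on $\mathcal W$, let $c(s,\mu)=\mathrm E_{w\sim\mu}\,c(s,w)$. An *$\alpha$-approximation oracle* is a function $A$ such that $c(A(\mu),\mu)\le\alpha\min_s c(s,\mu)$ for every such $\mu$.

For rewards, a $\rho$-approximation oracle returns a decision worth at least $\rho$ times the maximum.

**Definition 2.2.** In the *online problem*, a sequence $w_1,\dots,w_T$ is fixed in advance. The algorithm knows $N$, $T$, and $\alpha$. On period $t$, it may evaluate $c(s,w_\tau)$ for any $s$ and any $\tau<t$, and it may call $A$ on distributions over $w_1,\dots,w_{t-1}$. It then plays $s_t\in\mathcal S$. Its *$\beta$-regret* is
$$\frac1T\sum_{t=1}^Tc(s_t,w_t)-\beta\min_{s\in\mathcal S}\frac1T\sum_{t=1}^Tc(s,w_t).$$

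A play, an evaluation, a call to $A$, and an arithmetic operation each take unit time. Our algorithms call $A$ only on uniform distributions over lists of $O(\log N)$ instances. Our lower bounds charge only for plays and evaluations.

All parameters other than $N$ and $T$ are constants, and $N$ is large. The notation $\tilde O$ hides powers of $\log N$.

We next define the thresholds. Let $\gamma_1=1$, and write $U_j=\sum_{i\le j}1/\gamma_i$. For $j\ge2$, let $\gamma_j\in(1-1/\alpha,1)$ solve
$$\alpha(1-\gamma_j)=1-\frac1{U_j}.\tag{2.1}$$
This equation says that
$$(\alpha\gamma_j-\alpha+1)\,U_{j-1}+\alpha-\frac{\alpha-1}{\gamma_j}=1.$$
The left side increases strictly from $0$ to $U_{j-1}+1$ on the given interval, so there is exactly one solution. Put
$$\beta_j=\frac1{1-\gamma_j}=\frac{\alpha U_j}{U_j-1}.$$
For $j=2$, equation (2.1) gives $\gamma_2=\sqrt{1-1/\alpha}$, and hence the stated value of $\beta_2$. Since $U_j$ increases to infinity, $\beta_j$ decreases to $\alpha$ and $\gamma_j\to1-1/\alpha$. It follows that $U_j\sim j\alpha/(\alpha-1)$ and $\beta_j-\alpha\sim(\alpha-1)/j$.

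## 3. The algorithm

The algorithm has $K\ge2$ levels and an accuracy $\delta$, where $1/\delta$ is an integer. Let
$$m=\lceil 35^2\,2^K\delta^{-K}\ln N\rceil.$$
It uses block lengths $m=B_1\le B_2\le\dots\le B_K\le N$, each dividing the next. One *run* lasts $B_K$ periods. The *level-$i$ blocks* are the consecutive intervals of length $B_i$ in the run.

Let $I_i(t)$ be the part of the level-$i$ block of $t$ up to and including $t$. Define
$$\ell_i(t)=\frac1{B_i}\sum_{\tau\in I_i(t)}c(s_\tau,w_\tau),\qquad c_i(s,t)=\frac1{B_i}\sum_{\tau\in I_i(t)}c(s,w_\tau).$$
Both lie in $[0,1]$. We omit $t$ when it is clear. Hedge denotes the exponential weights algorithm [7] with learning rate $\sqrt{(\ln N)/m}$.

**Algorithm 3.1.**

1. At the start of each block, at each level, form a *pool* of decisions. The rule for doing so is given later. Every pool also contains decision 1.
2. Divide the block into $m$ equal segments and run Hedge on the pool. Update it once per segment, using the costs on one uniformly random period of the segment just ended. On each period, draw a *proposal* from its current distribution.
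3. Choose among the $K$ proposals with another copy of Hedge, updated every period and restarted on every level-1 block. Play the chosen proposal.
4. After period $t$, consider each nonzero $a\in\{0,\delta,2\delta,\dots,1\}^K$. Draw $m$ periods independently from the distribution proportional to $\sum_i(a_i/B_i)\mathbf 1_{I_i(t)}$, and call $A$ on their instances. The answers are the *outputs of period $t$*.

There are at most $m$ outputs per period, and they do not depend on the pools or the plays. A run takes time $\tilde O(B_K+P)$, where $P$ is the total size of all its pools, counting repeated samples.

**Theorem 3.2.** *Fix $\alpha>1$, $k\ge1$, and $\epsilon>0$. There is a constant $C$ such that, for $C\ln N\le T\le N$, repeated runs of Algorithm 3.1 with suitable pools achieve expected $\beta_{k+1}$-regret at most $\epsilon$ in total time*
$$\tilde O\big(N/T^{1/(2^k-1)}+T^2\big).$$

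Section 3.1 gives properties that hold for both of the pool rules we use. Section 3.2 gives the rule for this theorem, and section 3.3 derives the ratio.

### 3.1. What the pools guarantee

Say that a decision $h$ *wins at level $i$ on period $t$* if $c_i(h,t)<\ell_i(t)-2\delta$. It *wins in* a level-$i$ block if it wins at level $i$ on some period of that block.

**Lemma 3.3.** *With probability at least $1-1/N$, the following hold throughout a run.*

(a) *If $s$ is in the pool of the level-$i$ block of $t$, then $\ell_i(t)\le c_i(s,t)+\delta$.*

(b) *For every $t$ and $a\in[0,1]^K$, some output $h$ of period $t$ satisfies*
$$\sum_ia_ic_i(h,t)\le\alpha\sum_ia_ic_i(s,t)+3\alpha K\delta\qquad\text{for all }s.$$

(c) *If the pool of a block includes $p$ fresh independent uniform samples from a set $X$, then at most $m^2|X|/p$ members of $X$ win in that block.*

*Proof.* Part (a) is a standard estimate for Hedge and is proved in the appendix.

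For (b), Hoeffding's inequality shows that, in each call to $A$, the average cost of a given decision on the list is within $\delta$ of its expectation, except with probability $N^{-10}$. Assume this for all calls and all decisions.

Round $a$ down to a grid vector $\hat a$. If $\hat a=0$, any output will do. Otherwise, the measure defined by $\hat a$ in step 4 has total mass at most $K$, so the corresponding output $h$ satisfies
$$\sum_i\hat a_ic_i(h)\le\alpha\sum_i\hat a_ic_i(s)+(\alpha+1)K\delta.$$
Replacing $\hat a$ by $a$ adds at most $K\delta$ to the left side and does not decrease the right side.

For (c), let $y=m|X|/p$. We may assume $y<|X|$. For each of the $m$ segment endpoints $t'$, rank $X$ by $c_i(\cdot,t')$. The ranking does not depend on the samples, because the adversary is nonadaptive. Except with probability $e^{-m}$, some sample is among the best $\lceil y\rceil$. In that case, fewer than $y$ members of $X$ are strictly cheaper at $t'$ than every member of the pool.

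Suppose that $h$ wins on period $t$, and let $t'$ end the segment of $t$. Then
$$c_i(h,t')\le c_i(h,t)+\frac1m<\ell_i(t')-\delta.$$
By (a), $h$ is strictly cheaper at $t'$ than the whole pool. Summing over endpoints gives at most $my$ winners.

In all, we have excluded at most $N^4$ events, each of probability at most $N^{-10}$. ∎

### 3.2. Winning on two levels is rare

For an integer $r\ge1$, set
$$B_i/B_{i-1}=r^{2^{K-i}}\quad(2\le i\le K),\qquad\text{so that}\quad B_K=m\,r^{2^{K-1}-1}.$$
Every pool contains all outputs of earlier periods of the run. A pool at level $i\ge2$ also contains $\lceil m^3NB_{i-1}/B_i\rceil$ uniform samples from $\mathcal S$.

There are $r^{2^{K-i}-1}$ blocks at level $i$, so that level uses $\tilde O(N/r+B_K)$ samples. A run therefore takes time
$$\tilde O(N/r+B_K^2).\tag{3.1}$$

From here through Lemma 3.5, assume the conclusions of Lemma 3.3. Let
$$g_i(t)=\max\Big\{0,\ \ell_i(t)-\min_sc_i(s,t)\Big\}$$
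be the most that any decision saves on $I_i(t)$. Call a period *regular* if none of its outputs wins at two different levels on that period.

**Lemma 3.4.** *All but a $\delta$ fraction of the periods are regular. On a regular period, for every $a\in[0,1]^K$ and $s\in\mathcal S$,*
$$\sum_ia_i\big(\ell_i-\alpha c_i(s)\big)\le\max_ia_ig_i+5\alpha K\delta.\tag{3.2}$$

*Proof.* Fix levels $i<j$ and a level-$j$ block $J$. By Lemma 3.3(c), at most $B_j/(mB_{j-1})$ decisions win in $J$. Let $h$ be one of them.

After $h$ is first output, it belongs to all pools formed later, and by Lemma 3.3(a) it cannot win in their blocks. So the periods on which $h$ is an output and also wins at level $i$ all lie in a single level-$i$ block. The pair $(i,j)$ thus makes at most
$$\frac{B_j}{mB_{j-1}}\cdot B_i\le\frac{B_j}{m}$$
periods of $J$ irregular. The fraction of irregular periods is at most $K^2/m\le\delta$.

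On a regular period, take $h$ from Lemma 3.3(b). The difference $\ell_i-c_i(h)$ is at most $g_i$ at every level, and at most $2\delta$ at all levels but one. Hence
$$\sum_ia_i\big(\ell_i-c_i(h)\big)\le\max_ia_ig_i+2K\delta.$$
Combining this with Lemma 3.3(b) gives (3.2). ∎

### 3.3. Analysis

Since costs are nonnegative, no decision saves more than the algorithm pays, so $g_1\le\gamma_1\ell_1$. Inequality (3.2) improves this trivial bound one level at a time.

Choose $\epsilon_K$ small in terms of $\alpha$ and $K$, with $1/\epsilon_K$ an integer. Put $\epsilon_{j-1}=\epsilon_j^6$ and $\delta=\epsilon_1$. A level-$j$ block is *bad* if $g_j(t)>\gamma_j\ell_j(t)+\epsilon_j$ for some period $t$ in it.

**Lemma 3.5.** *For each $j$, at most an $\epsilon_j$ fraction of the level-$j$ blocks are bad.*

*Proof.* No level-1 block is bad. Let $j\ge2$, and assume the claim for all lower levels. Implied constants below depend only on $\alpha$ and $K$.

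*Step 1: a bad block contains many records.* Let $(t_0,t_0+B_j]$ be a bad block. For $t$ in it, define
$$F_s(t)=\frac1{B_j}\sum_{\tau=t_0+1}^{t}\Big[(1-\gamma_j)\,c(s_\tau,w_\tau)-c(s,w_\tau)-\frac{\epsilon_j}2\Big],\qquad F(t)=\max_sF_s(t),$$
with $F(t_0)=0$. Because the block is bad, $F$ exceeds $\epsilon_j/2$ somewhere.

Call $t$ a *record* if $F(t)>\epsilon_j/4$ and $F(t)$ exceeds all earlier values of $F$. Since $F$ rises by at most $1/B_j$ per period, the block contains at least $\epsilon_jB_j/4$ records.

Let $t$ be a record, and let $s$ attain $F(t)$. Then $s$ minimizes $c_j(\cdot,t)$, so
$$g_j=\ell_j-c_j(s)\ge\gamma_j\ell_j+\epsilon_j/4.\tag{3.3}$$
Moreover, $F_s(t)\ge F_s(t')$ for all $t'\in[t_0,t)$. For $i<j$, take $t'$ to be the period just before $I_i(t)$. This gives
$$c_i(s)\le(1-\gamma_j)\,\ell_i-\frac{\epsilon_j}2\cdot\frac{|I_i(t)|}{B_i}.\tag{3.4}$$

*Step 2: every record is exceptional.* We claim that a record $t$ satisfies at least one of the following:

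- it is not regular;
- it lies in a bad block of some level $i<j$;
- $|I_i(t)|<\epsilon_j^3B_i$ for some $i<j$.

Suppose that none holds. For $i<j$, inequality (3.4) gives $\ell_i\ge\epsilon_j^4/2$. Put $G_i=\gamma_i\ell_i+\epsilon_i$ for $i<j$, and $G_j=g_j$. Then $G_i\ge g_i$ for all $i\le j$. Also,
$$G_i\le\big(1+O(\epsilon_j^2)\big)\gamma_i\ell_i\quad(i<j),\qquad G:=\min_{i\le j}G_i=\Omega(\epsilon_j^4).$$
Apply (3.2) with $a_i=G/G_i$ for $i\le j$ and $a_i=0$ otherwise. After division by $G$, and since $\delta\le\epsilon_j^6$, we get
$$\sum_{i\le j}\frac{\ell_i-\alpha c_i(s)}{G_i}\le1+O(\epsilon_j^2).\tag{3.5}$$

We now bound each term from below. For $i<j$, equations (3.4) and (2.1) give $\ell_i-\alpha c_i(s)\ge\ell_i/U_j$. So the $i$th term is at least $(1-O(\epsilon_j^2))/(\gamma_iU_j)$.

For the last term, (3.3) and $\gamma_jg_j\le1$ give $\ell_j/g_j\le1/\gamma_j-\epsilon_j/4$. Therefore
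$$\frac{\ell_j-\alpha c_j(s)}{g_j}=\alpha-(\alpha-1)\frac{\ell_j}{g_j}\ \ge\ \frac1{\gamma_jU_j}+\frac{(\alpha-1)\epsilon_j}4,$$
where we used (2.1) again.

Since $\sum_{i\le j}1/(\gamma_iU_j)=1$, the left side of (3.5) is at least $1+(\alpha-1)\epsilon_j/4-O(\epsilon_j^2)$. This contradicts (3.5) when $\epsilon_K$ is small enough, and the claim follows.

*Step 3: counting.* Suppose that a fraction $\phi$ of the level-$j$ blocks are bad. By Step 1, at least a fraction $\phi\epsilon_j/4$ of all periods are records. By Step 2, Lemma 3.4, and the induction hypothesis,
$$\phi\,\epsilon_j/4\le\delta+K\epsilon_j^6+K\epsilon_j^3\le3K\epsilon_j^3.$$
Thus $\phi\le12K\epsilon_j^2\le\epsilon_j$. ∎

*Proof of Theorem 3.2.* Take $K=k+1$. A run has only one level-$K$ block, and by Lemma 3.5 it is not bad. At the end of the run, therefore,
$$(1-\gamma_K)\,\ell_K\le\min_sc_K(s)+\epsilon_K.$$
Allowing for the failure of Lemma 3.3, the expected $\beta_K$-regret of a run is at most $\beta_K\epsilon_K+1/N$.

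Let $r=\lfloor(\epsilon_KT/m)^{1/(2^k-1)}\rfloor$. This is at least 1 if $C$ is large enough, and then $2^{-2^k}\epsilon_KT\le B_K\le\epsilon_KT$. Perform $\lfloor T/B_K\rfloor=O(1)$ runs, and play arbitrarily on the remaining periods.

The optimal costs of the separate runs sum to at most the optimal cost of the whole sequence. So the expected $\beta_K$-regret is at most $(\beta_K+1)\epsilon_K+1/N$, which is at most $\epsilon$ for small $\epsilon_K$. The running time follows from (3.1). ∎

## 4. An algorithm near square-root time

The $T^2$ term in Theorem 3.2 comes from keeping every output. Sampling the outputs saves time, at a cost in the ratio.

**Theorem 4.1.** *Fix $\alpha>1$, $K\ge2$, and $\epsilon>0$. For a suitable horizon and pools, Algorithm 3.1 achieves expected $\alpha K$-regret at most $\epsilon$ in total time*
$$\tilde O\big(N^{1/2+1/(2^{K+1}-2)}\big).$$

*Proof.* Set
$$r=\lceil N^{1/(2^K-1)}\rceil,\qquad B_i=m\,r^{2^{i-1}-1},\qquad T=B_K.$$
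The level-$K$ pool contains $\lceil m^4N/T\rceil$ samples from $\mathcal S$.

For a block $J$ of level $i<K$, let $X_J$ be the set of outputs of periods that precede $J$ within its level-$(i+1)$ block. Then $|X_J|\le mB_{i+1}$. If $X_J$ is nonempty, the pool of $J$ contains $m^5B_{i+1}/B_i$ samples from it.

Since $B_{i+1}/B_i^2=r/m$, the total time is $\tilde O(Tr+N/T)=\tilde O(r^{2^{K-1}})$, as claimed. Assume the conclusions of Lemma 3.3.

Call an output *universal* if it wins at all $K$ levels on its period. Count the distinct universal outputs in each level-$i$ block, and let $D_i$ be the sum of these counts. Lemma 3.3(c) gives $D_K\le T/m^2$.

Now let $J$ be a block of level $i<K$. By Lemma 3.3(c), at most $B_i/m^2$ of its universal outputs belong to $X_J$. Each of the others is output in $J$ for the first time within the enclosing block, so it can be charged to its contribution to $D_{i+1}$, and no contribution is charged twice. Thus $D_i\le D_{i+1}+T/m^2$, and $D_1\le KT/m^2$.

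A level-1 block has $m$ periods. So at most $KT/m\le\delta T$ periods have a universal output.

Suppose that the $\alpha K$-regret against some $s$ exceeds $\epsilon/2$. The partial sums of
$$c(s_t,w_t)-\alpha K\,c(s,w_t)-\epsilon/4$$
rise by at most 1 per period and end above $\epsilon T/4$. They therefore reach a new maximum on at least $\epsilon T/4$ periods. Discard those with $|I_i(t)|<\epsilon B_i/(8K)$ for some $i$. At least $\epsilon T/8$ periods remain. On each of them,
$$\ell_i-\alpha K\,c_i(s)\ge\lambda:=\frac{\epsilon^2}{32K}\qquad\text{for every }i.$$

In particular, $\lambda\le\ell_i\le1$ and $c_i(s)/\ell_i\le(1-\lambda)/(\alpha K)$. Take $\delta\le\lambda^2/(6\alpha K)$, and apply Lemma 3.3(b) with $a_i=\lambda/\ell_i$. We obtain an output $h$ with
$$\sum_i\frac{c_i(h)}{\ell_i}\le1-\lambda+\frac{3\alpha K\delta}\lambda\le1-\frac\lambda2.$$
Then $c_i(h)\le\ell_i-\lambda^2/2<\ell_i-2\delta$ for every $i$, so $h$ is universal. Since $\delta<\epsilon/8$, this is a contradiction.

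The expected regret is therefore at most $\epsilon/2+1/N\le\epsilon$. ∎

## 5. Difficulty of black-box reductions

An algorithm *touches* a decision when it plays or evaluates it. In this section the algorithm may be randomized and may call $A$ without limit. It makes at most $Q$ touches, so $T\le Q$.

We construct random problems. By averaging, each bound then holds on some fixed problem.

### 5.1. The thresholds are optimal

Let $d=2^k-1$ and $C_k=k\,2^{d+2}$.

**Theorem 5.1.** *Let $k\ge1$ and $Q\le N/C_k$, and put $\zeta=C_kQT^{1/d}/N$. For every algorithm:*

(a) *For $\alpha>1$, there is a problem with an $\alpha$-approximation oracle on which its expected average cost is at least $1-\zeta$, while one decision costs $1/\beta_k$ on every period.*

(b) *For $0<\rho<1$, there is a maximization problem with a $\rho$-approximation oracle on which its expected average reward is at most $\zeta$, while one decision earns $(1-\rho)^{k-1}$ on every period.*

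*Proof.* For (a), use the $\gamma_j$ of section 2. For (b), use $\gamma_j=(1-\rho)^{j-1}$. In both cases, write $U_j=\sum_{i\le j}1/\gamma_i$. We define a *gain* for each decision on each period. The cost in (a) is one minus the gain, and the reward in (b) is the gain.

*The construction.* Let $r=\lceil T^{1/d}\rceil$, and let $B_j=r^{2^k-2^{k-j}}$ for $0\le j\le k$. Then
$$B_0=1,\qquad T\le B_k\le2^dT,\qquad B_j^2/B_{j-1}=r^{d+1}\le2^{d+1}T^{1+1/d}.\tag{5.1}$$

For each $1\le j\le k$ and each multiple $u$ of $B_{j-1}$ in $[1,B_k]$, create a special decision $(j,u)$. It gains $\gamma_j$ from the start of the length-$B_j$ block containing $u$ through period $u$, and it gains zero elsewhere. It is *released* at the end of period $u$.

Place the special decisions in $\mathcal S$ by a uniformly random injection. All other decisions always gain zero. The number of special decisions, plus $Q$, is at most $kB_k+Q\le N/2$. The decision $(k,B_k)$ gains $\gamma_k$ on every period.

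Given $\mu$, let $t$ be the last period in its support. The oracle returns the decision of largest gain among those released by the end of period $t$, breaking ties by the labels $(j,u)$.

*The oracle is valid.* Let $M$ be the gain of its answer. We need only compare the answer with unreleased decisions, so assume $t<B_k$.

Let $t_j$ be the largest multiple of $B_j$ that is at most $t$. The intervals $E_j=(t_j,t_{j-1}]$, for $1\le j\le k$, partition $[1,t]$. Each nonempty $E_j$ is exactly the interval on which the released decision $(j,t_{j-1})$ gains. Hence $\mu(E_j)\le M/\gamma_j$.

Within $[1,t]$, an unreleased decision of level $j$ gains only on $E_1\cup\dots\cup E_j$. Its gain is therefore at most
$$\gamma_j\min\{1,MU_j\}.$$

In case (b), $\gamma_jU_j\le1/\rho$, so this gain is at most $M/\rho$. In case (a), we need
$$1-M\le\alpha\big(1-\gamma_j\min\{1,MU_j\}\big).$$
This holds at $M=0$, and by (2.1) it holds with equality at $M=1/U_j$. Both sides are affine in between. For larger $M$, the left side decreases and the right side is constant.

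*The algorithm gains little.* Fix $j$ and a block $J$ of length $B_j$. Its *group* consists of the $B_j/B_{j-1}$ decisions $(j,u)$ with $u\in J$. Say that $J$ is *hit* if, during $J$, the algorithm touches a member of the group that has not yet been released. A play has positive gain only if its period lies in a hit block.

To bound the probability of a hit, disclose the positions of all special decisions outside the group. Disclose each member of the group when it is released.

Nothing seen before $J$ depends on the positions of the group: its members gain zero there, and the oracle does not return them. During $J$, until the first hit, all answers are determined by the disclosed information. So the unreleased members remain uniformly placed among the positions that are neither disclosed nor already touched during $J$. There are at least $N/2$ such positions.

Each touch during $J$ is thus the first hit with probability at most $2B_j/(B_{j-1}N)$. Summing over blocks and levels, the expected number of periods in hit blocks is at most
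$$\sum_{j=1}^kB_j\cdot Q\cdot\frac{2B_j}{B_{j-1}N}\le\zeta T,$$
by (5.1). ∎

### 5.2. No constant ratio in square-root time

The next construction lets the oracle reuse decisions. A decision can then be good on both the distant and the recent past, with a gap in between.

**Theorem 5.2.** *Fix $\alpha>1$, $k\ge1$, and $\beta<1+k(\alpha-1)$. There is an $\epsilon>0$ such that, for large $N$, every algorithm with $Q\le N^{1/2+2^{-k-2}}$ has expected $\beta$-regret at least $\epsilon$ on some problem with an $\alpha$-approximation oracle.*

*Proof.* Let $x=1/(1+k(\alpha-1))$ and $\eta=2^{-k-2}$, and let $C$ be a large integer constant. Set
$$r=\lceil C^2N^{2\eta}\rceil,\qquad B_j=r^{2^j-1}\ \ (0\le j\le k),\qquad M_j=C\lceil Q/T\rceil B_{j-1}^2.$$
Note that $B_j=rB_{j-1}^2$.

*The construction.* For each $1\le j\le k$ and each length-$B_j$ block $J$ that meets $[1,T]$, create a *team* of $M_j$ decisions. For each $j$ and each period $t$, choose an independent uniform *slot* $z_{j,t}\in\{1,\dots,M_j\}$.

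Member $z$ of the team $(j,J)$ costs $x$ on all periods before $J$. It also costs $x$ on $\tau\in J$ if $z=z_{j,t}$ for some $t\ge\tau$ in the same length-$B_{j-1}$ block as $\tau$. Otherwise it costs 1.

One more decision $s^*$ always costs $x$, and all remaining decisions always cost 1. Place the decisions in $\mathcal S$ at random.

There is room to do this. The first teams of the $k$ levels have total size $O(Qr^{2^k-2})=O(N^{1-3\eta})$. The later teams have total size at most
$$\sum_jM_jT/B_j\le\frac{2kCQ}r\le\frac{2kQ}{CN^{2\eta}}.$$

*The oracle.* Given $\mu$, let $t$ be the last period in its support. Let $E_j$ consist of the periods in the length-$B_j$ block of $t$ that precede its length-$B_{j-1}$ block. These $k$ sets are disjoint. The oracle takes the first $j$ with $\mu(E_j)\le1/k$, and returns member $z_{j,t}$ of the level-$j$ team whose block contains $t$.

This decision costs $x$ on all of $[1,t]\setminus E_j$. Its cost on $\mu$ is at most $x+(1-x)/k=\alpha x$. Every decision costs at least $x$, so the oracle is valid.

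*Finding a hidden decision is unlikely.* Disclose each team when its block begins. Until the algorithm touches $s^*$ or a member of an undisclosed team, these decisions are uniformly placed among at least $N/2$ positions. The probability of ever making such a touch is at most
$$\frac{2Q}N\Big(1+\frac{2kQ}{CN^{2\eta}}\Big)\le\frac{4k}C+o(1).$$

*Predicting a slot is unlikely.* Fix $j$ and a length-$B_{j-1}$ block $J'$. Say that $J'$ is *hit* if, on some period $t\in J'$, the algorithm touches member $z_{j,t'}$ of the current level-$j$ team for some $t'\ge t$ in $J'$.

Disclose everything except the slots $z_{j,t}$ with $t\in J'$, and disclose each of these when its period ends. Nothing seen before $J'$ depends on them. Until a hit, the undisclosed slots are independent and uniform over the members not yet touched during $J'$.

So each of the first $M_j/2$ touches during $J'$ is the first hit with probability at most $2B_{j-1}/M_j$. Let $q$ be the expected number of touches during $J'$. The probability of more than $M_j/2$ touches is at most $2q/M_j$. Hence $J'$ is hit with probability at most $4qB_{j-1}/M_j$.

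Summing over blocks and levels, the expected number of periods in hit blocks is at most
$$\sum_j4QB_{j-1}^2/M_j\le4kT/C.$$

If no hidden decision is touched, every play outside the hit blocks costs 1. The expected $\beta$-regret is therefore at least $1-\beta x-8k/C-o(1)$. Since $\beta x<1$, a large $C$ completes the proof. ∎

### 5.3. Proofs of the informal results

*Result 1.1.* The upper bound is Theorem 3.2, because $T^2\le N/T\le N/T^{1/d}$ when $T\le N^{1/3}$. For the lower bound, let $\epsilon\le(1-\beta/\beta_k)/2$. By Theorem 5.1(a), expected regret at most $\epsilon$ forces either $Q>N/C_k$ or $\zeta\ge\epsilon$. In both cases $Q=\Omega(N/T^{1/d})$.

*Result 1.2.* Theorem 5.2 gives $R_\alpha(e)\ge1+k(\alpha-1)$ for $e<1/2+2^{-k-2}$. Theorem 4.1 gives $R_\alpha(1/2+2^{-K})\le\alpha K$. Together these prove part 1.

For part 2, apply Theorem 3.2 with $k-1$ in place of $k$ and with $T=\lceil N^{(2^{k-1}-1)/(2^k-1)}\rceil$. This attains $\beta_k$ with exponent $1-1/(2^k-1)$. Conversely, if $e<1-2^{-k}$, then $T\le Q\le N^{e+o(1)}$ gives
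$$\zeta\le C_kQ^{1+1/d}/N=o(1).$$
Theorem 5.1(a) then rules out every ratio below $\beta_k$.

Part 3 follows from part 2, the monotonicity of $R_\alpha$, and $\beta_k-\alpha\sim(\alpha-1)/k$.

*Result 1.3.* Choose $k$ with $e<1-2^{-k}$. Then $\zeta=o(1)$ as above, and Theorem 5.1(b) applies. ∎

## 6. Conclusions and open problems

For arbitrary bounded costs and a nonadaptive adversary, a black-box $\alpha$-approximation algorithm speeds up online play by a power of $N$ at every fixed ratio above $\alpha$. For horizons up to $N^{1/3}$, we determined the optimal time at all these ratios, up to logarithmic factors.

The recursion behind this begins with the fact that no decision can save more than the algorithm pays. Rewards obey no such bound, and for them the speedup disappears.

We have not determined $R_\alpha(e)$ exactly outside the intervals in Result 1.2. Theorem 5.2 shows that the $T^2$ term in Theorem 3.2 cannot simply be replaced by $T$. The full answer will probably have to combine the two constructions of section 5.

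Our algorithms also use the nonadaptive assumption in Lemma 3.3(c). It would be interesting to know the corresponding tradeoff for computing the value of a zero-sum game, where both players adapt and both have approximate best-response oracles.

## Appendix. Proof of Lemma 3.3(a)

Let $\Delta=\sqrt{(\ln N)/m}$. We use two standard facts.

- On at most $N$ experts with losses in $[0,1]$, Hedge with rate $\Delta$ has total regret at most $(\ln N)/\Delta+\Delta m\le2m\Delta$ after any number of updates up to $m$. Here its loss is the expectation under its current distribution.
- By Azuma's inequality, a martingale with at most $n$ increments, each bounded by 2 in absolute value, exceeds $10\sqrt{n\ln N}$ with probability at most $N^{-10}$.

Fix a level $i$, a period $t$, and a member $s$ of the relevant pool, and write $B=B_i$. We compare total costs on $I_i(t)$.

The period sampled from a segment gives an unbiased estimate of the average costs on that segment. By the two facts, on the completed segments, the expected cost of the level-$i$ proposals exceeds the cost of $s$ by at most $(B/m)\cdot12m\Delta=12B\Delta$. An unfinished segment adds at most $B/m\le B\Delta$. Passing from expected to realized proposals adds at most $10\sqrt{B\ln N}\le10B\Delta$.

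On any prefix of a level-1 block, the two facts show that the realized plays cost at most $12m\Delta$ more than the level-$i$ proposals. At most $B/m$ such blocks meet $I_i(t)$, so this adds at most $12B\Delta$.

The total is at most $35B\Delta\le\delta B$. Over all $i$, $t$, and $s$, we have applied Azuma's inequality $O(KN^2)$ times. ∎
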